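# Nearly greedy stepwise regression from a small random index

Claude

*Autonomous unpublished manuscript*

**Abstract.** Forward stepwise regression reads all $N$ candidate variables, each with $n$ observations, at every one of its $k$ steps. We show that about $k$ random projections per variable can replace these scans, however collinear the variables are. Call a step nearly greedy if its partial correlation is at least $1-\varepsilon$ times the best one, minus $\varepsilon/\sqrt k$. From the projections alone we build a model in which all but an $\varepsilon$ fraction of the steps are nearly greedy. This takes about $Nk^{1.38}$ operations, and about $Nk^{1+\delta}$ for any $\delta>0$ once $N$ exceeds a suitable power of $k$. For Gaussian data, the algorithm gives the same guarantee for *population* partial correlations from about $k$ observations. With about $k$ downloaded variables and $nk^2$ further operations, every step can be made nearly greedy. Under the Orthogonal Vectors hypothesis, no index built in polynomial time achieves the latter guarantee with an exponent of $k$ below one. All results are for exact arithmetic. The upper bounds hold with high probability, up to factors polynomial in $1/\varepsilon$, $\log(Nn)$ and $\log\frac1{1-R^2}$, where $R^2$ measures the fit of the model.

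**Keywords:** stepwise feature selection, random projections, adaptive data analysis

## 1 Introduction

An analyst who links a target variable to a public database may obtain millions of possible predictors. Forward stepwise regression [12] is the standard way of choosing among them, but $k$ steps on $N$ variables with $n$ observations cost order $Nnk$ operations and $k$ scans of the database.

Żogała-Siudem and Jaroszewicz [25] proposed to index the variables in advance and to evaluate only the candidates returned by the index. Their method is exact and works well for models with a few variables. However, it has no worst case guarantee: when many variables are correlated with those in the model, the index may return nearly all of them. This leaves open how cheaply a model of any size can be built from an index.

A natural index consists of random projections of the variables. Two difficulties arise. In a model with $k$ comparably useful variables the partial correlations are of order $1/\sqrt k$, so about $k$ projections are needed to see them. Updating all the projections at every step then costs $Nk^2$ in total. Moreover, each step depends on the errors made in the earlier ones, so the procedure can overfit the index. A union bound over all models removes this problem, as do fresh projections for every step, but both need about $k^2$ projections.

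This paper deals with both difficulties. We update the index lazily, so that an average step processes only a few numbers per variable. To prevent overfitting we keep logarithmically many independent copies of the index, and *whenever two neighboring copies disagree about a variable, that variable is added to the model*. Such corrective steps turn out to be rare, and all other steps are nearly greedy (Theorem 1). Since Gaussian projections are the same thing as Gaussian observations, this is also a result on sample size (Corollary 1). If a few variables may be downloaded, no corrective steps are needed (Theorem 2). For that guarantee we give a conditional lower bound, which nearly matches when $N$ is a large power of $k$ (Theorem 3).

The closest algorithmic work is randomized pivoted QR. Duersch and Gu [10] update a Gaussian sketch after each block of pivots and discuss the bias caused by reusing it. Their problem needs column norms to constant relative accuracy, while ours needs correlations to accuracy $1/\sqrt k$. Altschuler et al. [2] run greedy selection on a single projection which preserves all small models. At our accuracy this is the union bound approach described above. VIF regression [19] and stochastic greedy selection [18] save time by not looking for the best variable at each step. The index of [15] approximates the best subset, but its query time is about $N^{k-1}$.

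On the statistical side, general methods for $k$ adaptive queries multiply the sample size by about $\sqrt k$ [3]. For arbitrary statistical queries in high dimension this factor cannot be avoided [23]. Our proof uses the description length argument for holdout sets [4, 11]. The new ingredient is that adding a variable removes the direction in which the error occurred, which makes the leakage decay geometrically along a chain of holdouts. Lazy updates on dyadic time scales are familiar from interior point methods, e.g. [5]. The random tie breaking in Theorem 2 is taken from Fahrbach et al. [13], who build on [22].

We use the following notation. The target $y\neq0$ and the columns $x_1,\dots,x_N$ of $\mathbf X$ are vectors in $\mathbb R^n$. An intercept is handled by centering them first. We assume $k\le\min(n,N)$ and $0<\varepsilon\le1/2$. A Gaussian matrix has independent standard normal entries, $C$ denotes a sufficiently large absolute constant, and $\tilde O$ hides factors polynomial in $1/\varepsilon$ and $\log(Nn)$. Arithmetic operations, comparisons, square roots and random draws are exact and have unit cost.

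## 2 Stepwise regression and nearly greedy steps

Suppose that the variables $x_{j_1},\dots,x_{j_t}$ are in the model. Let $V_t$ be their span and $r_t$ the residual of $y$. For $x_j\notin V_t$, let $\rho_{j,t}$ be the absolute partial correlation of $x_j$ and $y$ given $V_t$. Adding $x_j$ multiplies the residual sum of squares (RSS) by $1-\rho_{j,t}^2$, so the classical procedure maximizes $\rho_{j,t}$. We call $x_j$, and the step which adds it, *$\varepsilon$-greedy* if

$$\rho_{j,t}\ \ge\ (1-\varepsilon)\max_i\rho_{i,t}-\varepsilon/\sqrt k. \tag{1}$$

When the maximum is at least $1/\sqrt k$, such a step achieves at least $1-4\varepsilon$ times the best decrease in RSS. For $k=n\ge8$ this covers every step at which some variable improves AIC or BIC, because that requires $\rho^2>1-e^{-2/n}\ge1/n$.

It will be convenient to rank the variables by an equivalent score. Put

$$U_t=V_t+\operatorname{span}(y),\qquad \theta_t=\|r_t\|^{-2},\qquad u_t=\theta_tr_t .$$

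Then $u_t$ is the only vector of $U_t$ which is orthogonal to $V_t$ and has $\langle u_t,y\rangle=1$. For $s\le t$ its projection on $U_s$ is therefore $u_s$, and

$$\|u_t-u_s\|^2=\theta_t-\theta_s. \tag{2}$$

Let $w_{j,t}$ be the component of $x_j$ orthogonal to $U_t$. The *score* of $x_j$ is

$$\sigma_{j,t}=\frac{|\langle x_j,u_t\rangle|}{\|w_{j,t}\|}=\sqrt{\theta_t}\,\frac{\rho_{j,t}}{\sqrt{1-\rho_{j,t}^2}} .$$

We measure errors in scores on the scale $\psi_t(z)=\ln(z+\mu_t)$, where $\mu_t=\sqrt{\theta_t/k}$. Then

$$\psi_t(\sigma_{j,t})\ge\max_i\psi_t(\sigma_{i,t})-\varepsilon\quad\Longrightarrow\quad x_j\text{ is }\varepsilon\text{-greedy}. \tag{3}$$

Indeed, the premise gives (1) with $\sigma/\sqrt{\theta_t}$ in place of $\rho$. The map $z\mapsto z/\sqrt{1+z^2}$, which leads back to $\rho$, is increasing, concave and 1-Lipschitz on $[0,\infty)$, and vanishes at zero.

Variables with $w_{j,t}=0$ either lie in $V_t$ or give a perfect fit. Our algorithms recognize both cases exactly. They ignore variables of the first kind, stop after adding one of the second kind, and also stop if no variable is left. Below we only consider variables with $w_{j,t}\neq0$. A *path* is a sequence of at most $k$ variables which, together with $y$, are linearly independent.

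Running times will contain the factor

$$L=1+\ln(\|y\|^2/RSS_{\min}),$$

where $RSS_{\min}$ is the smallest nonzero RSS along the run. For a final model with $R^2<1$ this is $1+\ln\frac1{1-R^2}$. No condition number of $\mathbf X$ will appear.

They will also contain an exponent $\delta$, which may be taken to be

- $\delta=1$, with ordinary matrix multiplication;
- $\delta=0.38$, with fast matrix multiplication [6];
- any fixed $\delta>0$, provided that $N\ge k^{c(\delta)}$ for a suitable constant $c(\delta)\ge2$.

The last case uses the theorem of Lotti and Romani [20]: for each $\delta>0$ there is a $c$ such that an $m\times m$ matrix can be multiplied by an $m\times m^c$ matrix in $O(m^{c+1+\delta})$ operations. In all three cases, for $m\le k$, multiplying an $m\times m$ matrix by an $m\times N$ matrix takes $O(Nm^{1+\delta})$ operations. The QR factorization of an $m\times m$ matrix costs no more [9].

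## 3 Estimating all scores. A lazily updated index

Fix an accuracy $\gamma\le1/10$ and an integer $b$, both to be chosen later, and put

$$h=\lceil\log_2k\rceil+1,\qquad K=4hbk .$$

The index is $\mathbf{GX}$, where $\mathbf G$ is a $K\times n$ Gaussian matrix. The target is used only through $\mathbf Gy$.

A *state at time $t$* consists of a vector $a\in\mathbb R^K$ and a matrix $\mathbf W$ with orthonormal columns such that

$$a^\top\mathbf Gy=1,\qquad a^\top\mathbf GV_t=0,\qquad\mathbf W^\top\mathbf GU_t=0,\qquad\mathbf W^\top a=0. \tag{4}$$

We store only the row $c=a^\top\mathbf{GX}$, the matrix $\mathbf B=\mathbf W^\top\mathbf{GX}$ and the number $v=\|a\|^2$. The initial state has $a=\mathbf Gy/\|\mathbf Gy\|^2$, and $\mathbf W$ spans the orthogonal complement of $a$.

The first two conditions in (4) say that the projection of $\mathbf G^\top a$ on $U_t$ is $u_t$. The $j$-th columns of $c$ and $\mathbf B$ are therefore

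$$c_j=\langle x_j,u_t\rangle+a^\top\mathbf Gw_{j,t},\qquad B_j=\mathbf W^\top\mathbf Gw_{j,t}. \tag{5}$$

The random terms are proportional to $\|w_{j,t}\|$, however small it is. This is why collinearity does no harm. If $w_{j,t}=0$, then $B_j=0$ and $c_j$ is exact, which identifies the two degenerate cases.

From a state in which $\mathbf B$ has $b$ rows we obtain estimates and confidence intervals for the scores:

$$\hat\sigma_{j,t}=\frac{\sqrt b\,|c_j|}{\|B_j\|},\qquad I_{j,t}=\Big\{z\ge0:\ |z-\hat\sigma_{j,t}|\le\gamma\big(\hat\sigma_{j,t}+\sqrt{bv}\big)\Big\}. \tag{6}$$

We use two operations on states. *Truncation* keeps only the first few rows of $\mathbf B$, that is, the first few columns of $\mathbf W$. A *sweep* moves a state from time $s$ to time $t$. Let $J=\{j_{s+1},\dots,j_t\}$ and $f=\mathbf B_J(\mathbf B_J^\top\mathbf B_J)^{-1}c_J^\top$. Let $\mathbf R$ be an orthonormal basis of the orthogonal complement of the columns of $\mathbf B_J$, computed from $\mathbf B_J$ by a fixed rule. The sweep sets

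$$c\leftarrow c-f^\top\mathbf B,\qquad\mathbf B\leftarrow\mathbf R^\top\mathbf B,\qquad v\leftarrow v+\|f\|^2 .$$

This corresponds to $a\leftarrow a-\mathbf Wf$ and $\mathbf W\leftarrow\mathbf{WR}$, which satisfy (4) at time $t$.

A state with few rows is cheap to sweep, but its variance $v$ grows quickly. The algorithm in Figure 1 therefore keeps states of all sizes, and returns to a larger one when a smaller one has been used up. The variables $t$ and $v_*$ are global, and the run ends as soon as the last variable has been chosen.

> **Algorithm: Lazy sweeping**
>
> 1) $t\leftarrow0$; $Z\leftarrow$ the initial state.
> 2) Repeat: $v_*\leftarrow v(Z)$; Block$(h-1,Z)$; sweep $Z$ up to time $t$.
>
> **Block$(i,Z')$**, with local variables $Z$ and $s$:
>
> 3) $Z\leftarrow$ a copy of $Z'$ truncated to $b2^i$ rows; $s\leftarrow t$.
> 4) If $i=0$: publish (6), receive the next variable $j_{t+1}$, set $t\leftarrow t+1$ and return.
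> 5) Repeat: Block$(i-1,Z)$; sweep $Z$ up to time $t$; until $t-s\ge2^i$ or $v(Z)-v(Z')>v_*$.

**Fig. 1.** Maintaining estimates of all scores along a path.

Lemma 1 in the Appendix shows that the intervals stay short and that the whole run takes $\tilde O(LNk^{1+\delta})$ operations. It also shows that the matrices which are truncated or swept have only $\tilde O(LNk)$ entries in total. This saving in memory traffic does not need fast matrix multiplication.

## 4 Fast stepwise selection based on the index

The intervals (6) are valid along a path chosen independently of $\mathbf G$. A path chosen by looking at them is not of this kind. We give two ways of dealing with this dependence, the first of which is our main result.

### 4.1 Selection from the index alone

We run $p=h+1$ copies of the algorithm in Figure 1 along the same path, with independent matrices $\mathbf G^{(1)},\dots,\mathbf G^{(p)}$. The path is chosen as in Figure 2.

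> **Algorithm: Stepwise with corrective steps**
>
> For $t=0,\dots,k-1$:
>
> 1) Obtain $\hat\sigma^{(i)}_{j,t}$ and $I^{(i)}_{j,t}$ from each copy $i=1,\dots,p$.
> 2) If $I^{(i)}_{j,t}\cap I^{(i+1)}_{j,t}=\emptyset$ for some pair $(i,j)$, take the lexicographically first such pair and add $x_j$ to the model. This is a *corrective* step of type $i$.
> 3) Otherwise add the variable with the largest $\hat\sigma^{(1)}_{j,t}$. This is a *regular* step, of type 0.

**Fig. 2.** Stepwise regression without access to the original data.

**Theorem 1.** *Let $\mathbf X$ and $y$ be arbitrary and independent of the matrices $\mathbf G^{(i)}$. For suitable $\gamma$ and $b$ these matrices have*
$$O\big(\varepsilon^{-3}k\log^4(2k)\log(2N)\big)$$
*rows in total. Given only the products $\mathbf G^{(i)}\mathbf X$ and $\mathbf G^{(i)}y$, the algorithm in Figure 2 satisfies the following with probability at least $1-1/N$:*

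*(a) every regular step is $\varepsilon$-greedy;*

*(b) for every $t$, at most $\varepsilon t$ of the first $t$ steps are corrective;*

*(c) it performs $\tilde O(LNk^{1+\delta})$ operations.*

All proofs are in the Appendix. The idea of this one is as follows. Each added variable contributes a new orthogonal direction, so the errors which a copy makes on the added variables behave like independent events. A copy can make many such errors only if it has had much influence on the path. But a copy other than the first influences the path only by disagreeing with its neighbors. The numbers of disagreements therefore fall geometrically along the chain, and the last copy has no influence at all.

The algorithm knows which steps are corrective, and they cannot increase the RSS. The index can be computed in one pass over the data with $\tilde O(Nnk^\delta)$ operations. Starting from raw data with $k=n$, the total cost is thus $\tilde O(LNn^{1+\delta})$, compared with the classical $Nn^2$. For a square data matrix this is $\tilde O(Ln^{2.38})$.

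A centered Gaussian random vector can be written as $(\langle g,y\rangle,\langle g,x_1\rangle,\dots,\langle g,x_N\rangle)$, with fixed $y,x_j\in\mathbb R^{N+1}$ and a standard normal $g$. Independent observations of it are then exactly the rows of $\mathbf G[y|\mathbf X]$. This gives a statistical form of the theorem.

**Corollary 1.** *Let the target and the $N$ variables be jointly Gaussian, with mean zero and an arbitrary unknown covariance matrix. Given $O(\varepsilon^{-3}k\log^4(2k)\log(2N))$ independent observations, the algorithm in Figure 2 satisfies (a)–(c) with probability at least $1-1/N$, where partial correlations and $L$ refer to the population.*

Estimating a single correlation to accuracy $1/\sqrt k$ already takes order $k$ observations. For fixed $\varepsilon$, the corollary handles $k$ adaptive steps at only a polylogarithmic extra cost.

### 4.2 Selection with a few downloads

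Suppose now that individual variables can be downloaded. As in [25], the index then serves as a filter and the final choice is made exactly (Figure 3).

One copy of the index is enough. To build it faster, we first reduce the dimension with a random matrix $\mathbf S$ which has $\tilde O(k)$ rows and can be applied to a vector in $\tilde O(n)$ operations (Lemma 3). The algorithm in Figure 1 is run on $\mathbf Sy$ and $\mathbf{SX}$. The comparisons in Figure 3 can be made in multiplicative form, so logarithms need not be computed.

> **Algorithm: Stepwise with downloads**
>
> For $t=0,\dots,k-1$:
>
> 1) Obtain the estimates $\hat\sigma_{j,t}$ and draw independent standard exponential variables $\xi_j$.
> 2) $\hat Y_j\leftarrow\psi_t(\hat\sigma_{j,t})+12\gamma\xi_j$.
> 3) Download all variables with $\hat Y_j\ge\max_i\hat Y_i-6\gamma$.
> 4) Among them, add the one with the largest $Y_j=\psi_t(\sigma_{j,t})+12\gamma\xi_j$, breaking ties by the smallest $j$.

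**Fig. 3.** Stepwise regression with exact evaluation of candidates.

**Theorem 2.** *For every $\mathbf X$, an index of $\tilde O(Nk+n)$ numbers can be built in $\tilde O(Nn+Nk^{1+\delta})$ operations. For any target chosen independently of the index, each of the following holds with probability at least $1-1/N$.*

*(a) Every step of the algorithm in Figure 3 is $\varepsilon$-greedy. It downloads $O(k\log(Nn/\varepsilon))$ variables and performs $\tilde O(LNk^{1+\delta}+nk^2)$ operations.*

*(b) If all $\xi_j$ are replaced by zero, the algorithm returns exactly the classical stepwise path. A variable is downloaded only at steps at which it is $\varepsilon$-greedy. With $D$ downloads the cost is $\tilde O(LNk^{1+\delta}+nkD)$.*

Including the construction of the index, part (a) costs $\tilde O(Nn+LNk^{1+\delta}+nk^2)$. For bounded $L$ this is nearly linear in the size of the data whenever $k\le n^{0.72}$ and $N\ge k^2$.

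## 5 A lower bound

We now ask whether a larger index could reduce the work to much less than one operation per variable and step.

The *Orthogonal Vectors hypothesis* concerns two sets of $M$ vectors in $\{0,1\}^d$, where $d=\lceil\log^2M\rceil$. It says that for no $\eta>0$ can a randomized algorithm decide in $O(M^{2-\eta})$ operations whether a vector of one set is orthogonal to a vector of the other. It follows from the randomized Strong Exponential Time Hypothesis [24]. Both are usually stated for word machines. Here the hypothesis has to be assumed in our exact arithmetic model, because the hard instances contain very small powers of two.

**Theorem 3.** *Assume the Orthogonal Vectors hypothesis in the exact arithmetic model. Fix $\kappa,\eta\in(0,1)$ and let $k=\lceil N^\kappa\rceil$. No index built in time polynomial in $N$ and $1/\varepsilon$ allows one to find, for every target and with probability $2/3$, a path of $k$ $\varepsilon$-greedy steps in $\tilde O(Nk^{1-\eta})$ operations. This holds even if $n\le6k$, $L\le3$ and the original data are accessible.*

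On such instances Theorem 2(a) gives $\tilde O(Nk^{1+\delta})$, where $\delta$ can be taken to zero as $\kappa\to0$. Under the hypothesis, the optimal exponent of $k$ therefore tends to one as the database grows relative to the model.

## 6 Conclusions

An index of about $k$ numbers per variable supports $k$ steps of forward selection on arbitrary data, with all but an $\varepsilon$ fraction of the steps nearly greedy. The same holds for a Gaussian sample of about $k$ observations. A few downloads make every step nearly greedy, at a cost which is conditionally close to optimal when $N$ is a large power of $k$.

We have not shown that corrective steps can be avoided without downloads, and we have not treated backward steps or rounding errors. The constants are large, especially $c(\delta)$, and the algorithms have not been tested experimentally.

## A Proof of Theorem 1

We need two lemmas about a single copy of the algorithm in Figure 1. Let $\ell\ge2+\ln N$. We use the standard fact [8] that the singular values of a $d\times m$ Gaussian matrix, $d\ge m$, lie within $\sqrt m+z$ of $\sqrt d$, each side failing with probability at most $e^{-z^2/2}$. Likewise, a standard normal vector in $\mathbb R^m$ has norm above $\sqrt m+z$ with probability at most $e^{-z^2/2}$.

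For a fixed path, let $\mathcal F_t$ be generated by the restriction of $\mathbf G$ to $U_t$. All pairs $(a,\mathbf W)$ and all scheduling decisions up to time $t$ are $\mathcal F_t$-measurable, since they are determined by $\mathbf Gy,\mathbf Gx_{j_1},\dots,\mathbf Gx_{j_t}$. The restriction of $\mathbf G$ to $U_t^\perp$ is Gaussian and independent of $\mathcal F_t$. In particular, almost surely every $\mathbf B_J$ in a sweep has full column rank, and $B_j\ne0$ whenever $w_{j,t}\ne0$. There are finitely many paths, so this holds for all of them at once.

**Lemma 1.** *Let $b\ge Ch\ell$. With probability at least $1-e^{-8\ell}$ the following hold for all paths simultaneously.*

*(a) Whenever (6) is published, $\sqrt{bv}\le\mu_t$. Hence $\psi_t(I_{j,t})$ has length at most $3\gamma$.*

*(b) There are $O(h^2Lk/2^i)$ calls of Block at level $i$. If $b=\tilde O(1)$, the run takes $\tilde O(LNk^{1+\delta})$ operations, and the truncated and swept matrices have $\tilde O(LNk)$ entries in total.*

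*Proof.* There are at most $(N+1)^k$ paths, and $K\ge Ck\ell$. By a union bound, except with probability $e^{-10\ell}$, the singular values of $\mathbf G$ on every $U_t$ of every path lie in $[\sqrt K/2,2\sqrt K]$. Assume this event. Since the projection of $\mathbf G^\top a$ on $U_t$ is $u_t$, every state at time $t$ satisfies

$$v\ge\theta_t/(4K). \tag{7}$$

Consecutive sweeps of one state give the same $a$ as a single sweep, because the total correction lies in the column space of $\mathbf W\mathbf B_J$ and solves the same equations. The state in line 2 is never truncated, so its vector $a$ lies in $\mathbf GU_t$. Consequently it has $v\le4\theta_t/K$. As $\theta_t$ is nondecreasing, $v_*\le4\theta_t/K$ at all times.

When a level makes a recursive call, it has added at most $v_*$ to $v$. Hence every state passed to Block satisfies

$$v\le hv_*. \tag{8}$$

At level 0 this gives $bv\le4hb\theta_t/K=\mu_t^2$. For $z\in I_{j,t}$ the ratio $(z+\mu_t)/(\hat\sigma_{j,t}+\mu_t)$ then lies in $[1-\gamma,1+\gamma]$, which proves (a).

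For (b), note by induction that a call at level $i$ covers fewer than $2^{i+1}$ steps. Consider a completed call at level $i\ge1$, running from time $s$ to time $t$. Let $(a,\mathbf W)$ be its state just after truncation to $d=b2^i$ rows. Let the columns of $\mathbf Q$ be the Gram–Schmidt vectors which extend $U_s$ to $U_t$, and put

$$\mathbf A=\mathbf W^\top\mathbf{GQ},\qquad g=\mathbf Q^\top\mathbf G^\top a .$$

Say that the call is *lucky* if the smallest singular value of $\mathbf A$ is at least $\sqrt d/2$ and $\|g\|^2\le d\|a\|^2/(16h)$.

We first bound the number of unlucky calls, without conditioning on the event assumed above. Fix the path. The starting time $s$ of a call is a stopping time. Extend $\mathbf Q$ to the next $2^{i+1}$ Gram–Schmidt vectors, or to all remaining ones. This can only make the two conditions harder to meet. Given $\mathcal F_s$, the extended $\mathbf A$ and $g/\|a\|$ are Gaussian. The call is therefore unlucky with conditional probability at most $2e^{-d/(128h)}\le e^{-20\ell2^i}$.

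Whether a call is lucky is determined by the time the next call at its level starts, and each level has at most $k$ calls. So the probability of at least $k/2^i$ unlucky calls at level $i$ is at most $2^ke^{-20\ell k}$. Except with probability $e^{-10\ell}$, this happens for no level and no path.

At most $k/2^i$ calls end because $t-s\ge2^i$. Consider a lucky call which ends for the other reason. Its sweeps amount to one sweep, whose vector $f$ has $\|f\|^2>v_*$ and lies in the column space of $\mathbf B_J$. This is also the column space of $\mathbf A$. Condition (4) at time $t$ gives $\mathbf A^\top f=g-\mathbf Q^\top u_t$. By (2) and (8),

$$v_*<\|f\|^2\le\frac8d\big(\|g\|^2+\theta_t-\theta_s\big)\le\frac{v_*}2+\frac8d(\theta_t-\theta_s).$$

By (7) and (8) we have $v_*\ge\theta_s/(4hK)$, so

$$\frac{\theta_t}{\theta_s}>1+\frac d{64hK}=1+\frac{2^i}{256h^2k}.$$

Calls at one level cover disjoint time intervals, and $\ln\theta_t$ grows by less than $L$ in total. There are thus $O(h^2Lk/2^i)$ such calls. At most one call per level is unfinished, and level 0 has at most $k$ calls.

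Finally, each call at level $i$ causes one truncation and at most one sweep in its caller, on matrices with $O(hb2^i)$ rows. This involves $\tilde O(N2^i)$ entries and $\tilde O(N2^{i(1+\delta)})$ operations. Summing over the levels proves (b). ∎

Say that a copy *misses* $(j,t)$ if $\sigma_{j,t}\notin I_{j,t}$, and let $\pi=4e^{-b\gamma^2/2}$.

**Lemma 2.** *Fix a path independently of $\mathbf G$. Each pair $(j,t)$ is missed with probability at most $\pi$. Moreover, the probability that at least $m$ of the pairs $(j_{t+1},t)$ are missed is at most $(k\pi)^m$.*

*Proof.* Given $\mathcal F_t$, the vector $g=\mathbf Gw_{j,t}/\|w_{j,t}\|$ is standard normal. Put $\zeta=a^\top g/\sqrt v$ and $\chi=\|\mathbf W^\top g\|/\sqrt b$. Normal and chi-square tail bounds give $|\zeta|\le\gamma\sqrt b$ and $|\chi-1|\le\gamma$, except with conditional probability $\pi$. By (5),

$$|\chi\hat\sigma_{j,t}-\sigma_{j,t}|\le\sqrt v\,|\zeta|,$$

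so these two bounds imply $\sigma_{j,t}\in I_{j,t}$.

The event that $(j_{t+1},t)$ is missed belongs to $\mathcal F_{t+1}$. By successive conditioning, any $m$ specified events of this kind all occur with probability at most $\pi^m$. There are at most $k^m$ ways to specify them. ∎

*Proof (of Theorem 1).* Take $\ell=2+\ln N$, $\gamma=\varepsilon/(6p)$ and $b=\lceil C\ell/(\varepsilon\gamma^2)\rceil$. Then the total number of rows $pK$ is as claimed, and $k\pi\le e^{-80\ell/\varepsilon}$. Lemma 1 holds for all paths, including the one chosen by the algorithm. Applied to each copy, it gives (c).

Consider any initial segment of the run. Let $T_i$ be the number of its steps of type $i$, with $T_p=0$. Let $M_i$ be the number of its steps at which copy $i$ misses the added variable. Two disjoint intervals cannot both contain the true score, so

$$T_i\le M_i+M_{i+1}\qquad(1\le i<p). \tag{9}$$

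Now fix $i\in\{1,\dots,p\}$ and condition on all copies except the $i$-th. We claim that the segment can be decoded from its length and from the list of times and variables of its steps of types $i-1$ and $i$.

Decode the steps in order. At an unlisted time, run the other copies along the path decoded so far and find all disagreements which do not involve copy $i$. If the step is corrective, its pair is the first of these, because it was the first of all disagreements. If the step is regular, there are none. In that case $i\ne1$, since the step is unlisted, and the variable is determined by copy 1. This proves the claim.

There are at most $k(kN)^d$ descriptions with $d$ listed steps. Each decodes to at most one path, and this path does not depend on $\mathbf G^{(i)}$. Apply Lemma 2 to it with $m=\lfloor\varepsilon d/4\rfloor+1\ge\varepsilon(d+1)/8$. The probability that copy $i$ misses more than $\varepsilon d/4$ added variables for some description is at most

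$$\sum_{d\ge0}k(kN)^de^{-10\ell(d+1)}\le2e^{-9\ell}.$$

Outside these events, every initial segment of the actual run satisfies

$$M_i\le\frac\varepsilon4(T_{i-1}+T_i)\qquad(1\le i\le p). \tag{10}$$

Write $T_{\ge i}=\sum_{i'\ge i}T_{i'}$. For $i\ge1$, (9) and (10) give

$$T_{\ge i}\le2\sum_{i'\ge i}M_{i'}\le\frac\varepsilon2\big(T_{\ge i-1}+T_{\ge i}\big)\le\varepsilon\,T_{\ge i-1}.$$

The case $i=1$ is (b). Iterating, we get $T_{p-1}\le2^{-h}k<1$. Thus the whole run is decoded, for copy $p$, from an empty list. By Lemma 2, except with probability $k^2N\pi$, copy $p$ misses no pair along any of the at most $k$ paths decoded from an empty list. Hence $\sigma_{j,t}\in I^{(p)}_{j,t}$ for all variables and all steps of the actual run.

At a regular step, consecutive intervals in the sequence $I^{(1)}_{j,t},\dots,I^{(p)}_{j,t}$ intersect, for every $j$. The first contains $\hat\sigma^{(1)}_{j,t}$ and the last contains $\sigma_{j,t}$. Lemma 1(a) gives

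$$\big|\psi_t(\hat\sigma^{(1)}_{j,t})-\psi_t(\sigma_{j,t})\big|\le3p\gamma=\varepsilon/2\qquad\text{for all }j,$$

and (a) follows from (3). The total failure probability is at most $p(e^{-8\ell}+2e^{-9\ell})+k^2N\pi\le1/N$. ∎

## B Proof of Theorem 2

In this section $\ell=2+\ln(Nn/\varepsilon)$, $\gamma=\varepsilon/(60\ell)$ and $b=\lceil C\ell/\gamma^2\rceil$. Let $n'=\lceil Ck\ell^3/\gamma^2\rceil$. If $n'\ge n$, take $\mathbf S=\mathbf I$.

Otherwise let $\mathbf O$ be a product of $\lceil Cn\ell^3\rceil$ independent rotations, each by a uniform angle in a uniformly chosen coordinate plane. This is Kac's walk on $SO(n)$. Let $\mathbf S$ consist of the first $n'$ rows of $\sqrt{n/n'}\,\mathbf O$. Using this walk to preserve distances was proposed in [1] and justified in [16]. We need a finer property. Primes denote quantities computed from $\mathbf Sy$ and $\mathbf{SX}$.

**Lemma 3.** *Fix a path. With probability at least $1-e^{-5\ell}$, for all $t$ and all $j$ with $w_{j,t}\ne0$,*

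$$w'_{j,t}\ne0,\qquad\tfrac12\le\theta'_t/\theta_t\le2,\qquad|\psi_t(\sigma'_{j,t})-\psi_t(\sigma_{j,t})|\le\gamma .$$

*Proof.* We may assume $n'<n$. The transition operator of Kac's walk on $L^2(SO(n))$ is an average of orthogonal projections, and its spectral gap is at least $c_0/n$ for an absolute constant $c_0>0$ [17, 21]. Every irreducible representation occurs in $L^2(SO(n))$. So for each $m$, the expectation of $\mathbf O^{\otimes m}$ differs from its value under Haar measure by at most $e^{-c_0C\ell^3}$ in operator norm. For a polynomial $F$ in the entries of $\mathbf O$, it follows that

$$|\mathbb EF-\mathbb E_{\rm Haar}F|\le\|F\|_1\,e^{-c_0C\ell^3}, \tag{11}$$

where $\|F\|_1$ is the sum of the absolute values of the coefficients.

Fix $t$, a unit vector $z\perp V_t$ and an orthonormal basis $\mathbf Q$ of $V_t$. Put

$$\Phi(z)=\operatorname{dist}(\mathbf Sz,\mathbf SV_t)^2,\qquad\nu=\frac{n(n'-t)}{n'(n-t)},\qquad\tau=\frac{\gamma}{100\sqrt k}.$$

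We show that $|\Phi(z)-\nu|\le\tau$ with high probability. Let $\mathbf E=\mathbf I-\mathbf Q^\top\mathbf S^\top\mathbf{SQ}$ and $g=\mathbf Q^\top\mathbf S^\top\mathbf Sz$. With $q=\lceil20\ell\rceil$, define the polynomials

$$\Phi_q=\|\mathbf Sz\|^2-\sum_{i=0}^{q-1}g^\top\mathbf E^ig,\qquad F=\operatorname{tr}\big((2\mathbf E)^{2q}\big)+\big(2(\Phi_q-\nu)/\tau\big)^{2q}.$$

If $\|\mathbf E\|\le1/2$, then $\Phi(z)=\|\mathbf Sz\|^2-g^\top(\mathbf I-\mathbf E)^{-1}g$, so $|\Phi(z)-\Phi_q|\le2^{1-q}n^2\le\tau/8$. The entries of $\mathbf E$ and $g$, as well as $\|\mathbf Sz\|^2$, have $\|\cdot\|_1\le1+n^2$. Since this norm is submultiplicative, $0\le F\le\|F\|_1\le e^{c_1\ell^3}$ on $SO(n)$, with $c_1$ independent of $C$.

Under Haar measure the row space $\mathcal R$ of $\mathbf S$ is uniformly distributed. Then $\Phi(z)$ is $n/n'$ times the squared length of the projection of $z$ on $\mathcal R\cap V_t^\perp$, which is a uniform subspace of $V_t^\perp$ of dimension $n'-t$. The squared length of the projection of a fixed vector on a uniform $d$-dimensional subspace deviates from its mean by a relative amount more than $\lambda\le1$ with probability at most $2e^{-\Omega(d\lambda^2)}$ [7]. Apply this to $z$, and also to a $1/4$-net of the unit sphere of $V_t$ projected on $\mathcal R$. Except with probability $e^{-\Omega(C\ell^3)}$ we get $|\Phi(z)-\nu|\le\tau/8$ and $\|\mathbf E\|\le1/4$, and then $F\le(k+1)4^{-q}$.

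For large $C$, (11) now gives $\mathbb EF\le e^{-10\ell}$ for Kac's walk. By Markov's inequality, $F<1$ except with probability $e^{-10\ell}$. This implies $\|\mathbf E\|<1/2$ and $|\Phi_q-\nu|<\tau/2$, and hence $|\Phi(z)-\nu|\le\tau$.

For every $(j,t)$, apply this bound to $z_1=r_t/\|r_t\|$, $z_2=w_{j,t}/\|w_{j,t}\|$ and $(z_1+z_2)/\sqrt2$, and take a union bound. The matrix of the quadratic form $\Phi$ in the basis $z_1,z_2$ has $|\Phi_{11}-\nu|\le\tau$, $|\Phi_{22}-\nu|\le\tau$ and $|\Phi_{12}|\le2\tau$. Also $1-\gamma/100\le\nu\le1$. Since $x_j-\langle x_j,u_t\rangle r_t-w_{j,t}\in V_t$, we have

$$\theta'_t=\frac{\theta_t}{\Phi_{11}},\qquad\|w'_{j,t}\|^2=\|w_{j,t}\|^2\Big(\Phi_{22}-\frac{\Phi_{12}^2}{\Phi_{11}}\Big),$$

$$\langle\mathbf Sx_j,u'_t\rangle=\langle x_j,u_t\rangle+\|w_{j,t}\|\sqrt{\theta_t}\,\frac{\Phi_{12}}{\Phi_{11}} .$$

Therefore $|\sigma'_{j,t}-\sigma_{j,t}|\le\frac\gamma{10}(\sigma_{j,t}+\mu_t)$, and the lemma follows. ∎

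*Proof (of Theorem 2).* The index consists of $\mathbf{GSX}$, the matrix $\mathbf G$ and the rotations. Computing $\mathbf{SX}$ takes $\tilde O(Nn)$ operations, and multiplying by $\mathbf G$ takes $\tilde O(Nk^{1+\delta})$.

Define the *reference path* by maximizing $Y_j$ over all variables at every step. It depends on the data and on the exponential variables, but not on $\mathbf S$ or $\mathbf G$. Apply Lemma 3 to it, and then Lemmas 1 and 2 to the reduced data. Except with probability $2e^{-5\ell}$, no pair is missed along the reference path and $\sqrt{bv}\le\sqrt2\,\mu_t$. Hence

$$|\hat Y_j-Y_j|\le|\psi_t(\hat\sigma_{j,t})-\psi_t(\sigma'_{j,t})|+\gamma\le3\gamma$$

for all variables and steps. The maximizer of $Y_j$ is then always downloaded, so by induction the algorithm follows the reference path. Moreover, every downloaded variable satisfies

$$Y_j\ge\max_iY_i-12\gamma. \tag{12}$$

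Maintaining the estimates costs $\tilde O(LNk^{1+\delta})$ by Lemma 1, as $L'=O(L)$. Evaluating a downloaded variable against an orthonormal basis of $V_t$ costs $O(nk)$. When all $\xi_j$ are zero, the reference path is the classical one, and (12) and (3) prove (b).

For (a), except with probability $e^{-3\ell}$ all the exponential variables are at most $5\ell$. The chosen variable then has $\psi_t(\sigma_{j,t})$ within $60\gamma\ell=\varepsilon$ of the maximum, and (3) applies.

It remains to count the variables which satisfy (12) at a step of the reference path. Condition on the earlier steps, on the $(m+1)$-st largest value $z$ of the $Y_j$, and on which $m$ variables exceed it. By memorylessness, each of these exceeds $\max\{z,\psi_t(\sigma_{j,t})\}$ by $12\gamma$ times an independent standard exponential variable. For more than $m$ variables to satisfy (12), all these exponential variables must be at most one. This has probability $(1-1/e)^m$. Taking $m=\lceil10\ell\rceil$ and a union bound over the steps proves (a). ∎

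## C Proof of Theorem 3

The construction makes a single run of stepwise regression answer many orthogonality queries in turn.

Pad the Boolean vectors with zeros so that their dimension $d$ is divisible by 8. Replace each vector $\alpha$ of the first set by $(\alpha,\mathbf 1-\alpha)$, and each $\beta$ of the second by $(\beta,\mathbf 0)$. Inner products are unchanged, and every $\alpha$ now has exactly $d$ ones. Let $\omega=(1,-1,\dots,1,-1)$ have the even length $3d^2-11d/4$. Define two blocks of the same length $\Lambda=O(d^2)$:

$$\phi(\alpha)=(-\alpha,\ 0,\ \alpha,\ \omega),\qquad\varphi(\beta)=(\mathbf 2-\beta,\ 1,\ \mathbf 2-\beta,\ \mathbf 1).$$

These blocks are orthogonal for all $\alpha$ and $\beta$. Let $m=\lfloor k/\Lambda\rfloor$. We work with $2k$ coordinates, followed by a tail of $d^2-d/4$ further coordinates.

- The database contains $k$ *control variables* $e_1,\ e_2-e_1,\ \dots,\ e_k-e_{k-1}$, where the $e_i$ are coordinate vectors.
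- For each of $N-k$ vectors $\alpha$, it contains a variable $x_\alpha$. This begins with $2^{-1}\phi(\alpha),\dots,2^{-m}\phi(\alpha)$, is then zero up to coordinate $2k$, and equals $2^{-m}$ on the tail.
- The target for $\beta_1,\dots,\beta_m$ begins with $\varphi(\beta_1),\dots,\varphi(\beta_m)$, then equals one up to coordinate $2k$, and is zero on the tail.

Every model has $k\le RSS\le5k$, so $L\le3$. Replacing each vector $x$ by $(x,-x)$ centers the data without changing any partial correlation, and gives $n\le6k$ for large $N$.

**Lemma 4.** *Let $\varepsilon=1/(40d)$. A path of $k$ $\varepsilon$-greedy steps consists of the control variables in their given order if and only if no $\alpha$ is orthogonal to any $\beta_i$.*

*Proof.* Call $\rho_{j,t}\|r_t\|$ the *gain* of $x_j$. If the largest gain is $g$, an $\varepsilon$-greedy variable has gain at least $(1-\varepsilon)g-3\varepsilon$.

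Suppose that the first $t$ controls are in the model. Taking residuals then deletes the first $t$ coordinates. The next control has gain $y_{t+1}\in\{1,2\}$, and later controls have gain at most $1/\sqrt2$.

If coordinate $t+1$ lies beyond the $m$ blocks, every $x_\alpha$ has gain zero. Otherwise let it lie in block $i$, and rescale $x_\alpha$ by $2^i$. The part of $x_\alpha$ after block $i$ is orthogonal to the target and has squared norm $d^2-d/4$. The latter follows by downward induction on $i$, since $\|\phi(\alpha)\|^2=3(d^2-d/4)$. Together with $\omega$, this part has squared norm $4d^2-3d$. There are three cases.

1. No nonzero entry of the positive copy of $\alpha$ has been deleted. The inner product with the residual lies in $[0,2d-\langle\alpha,\beta_i\rangle]$, and the squared norm is at least $2d(2d-1)$. The gain is therefore at most
$$\frac{2d-\langle\alpha,\beta_i\rangle}{\sqrt{2d(2d-1)}}.$$
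Equality holds when $t+1$ is the coordinate between the two copies of $\alpha$.
2. Some, but not all, of these entries have been deleted. The squared gain is at most $4(d-1)^2/(4d^2-3d)\le1-1/d$.
3. All of them have been deleted. The inner product is at most one in absolute value, so the squared gain is at most $1/(d^2-d/4)$.

If there is no orthogonal pair, all variables except the next control have gain at most $\sqrt{1-1/(2d)}<1-4\varepsilon$. The next control is then the only $\varepsilon$-greedy choice at every step.

If $\alpha\perp\beta_i$, suppose that the path follows the controls until $t+1$ is the coordinate between the two copies of $\alpha$ in block $i$. The next control has gain one, while $x_\alpha$ has gain at least $1+1/(4d)$. Since $(1-\varepsilon)(1+1/(4d))-3\varepsilon>1$, the next control is not $\varepsilon$-greedy. ∎

*Proof (of Theorem 3).* Suppose that such an index exists. Choose a constant $c\ge2$ such that, for polylogarithmic $1/\varepsilon$, writing down the database and building the index take $O(N^c)$ operations. Given two sets of $M$ Boolean vectors, take $N=\lceil M^{1/(2c)}\rceil$. Then $1/\varepsilon$ and $k/m$ are polylogarithmic in $M$.

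Split the first set into groups of $N-k$ vectors and the second into groups of $m$, repeating vectors to fill the last groups. Build an index for each group of the first set. This takes $O(M^{3/2})$ operations in total.

By Lemma 4, one query decides whether a given pair of groups contains an orthogonal pair. A majority vote over $O(\log M)$ independent repetitions of the indexing and the queries makes all answers correct with high probability. The queries take

$$\tilde O\Big(\frac MN\cdot\frac Mm\cdot Nk^{1-\eta}\Big)=\tilde O\big(M^{2-\eta\kappa/(2c)}\big)$$

operations, contrary to the hypothesis. ∎
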